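\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}

\title{The Price of the Worst Agent: Nonconvex Finite-Max Optimization Costs $\Theta(\eps^{-3/2})$ Gradients per Agent in Large Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

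\begin{abstract}
Luo, Wang, and Liu minimize the largest of $n$ smooth nonconvex losses held by the agents of a network. Their method reaches an $\eps$-stationary point, in the sense of near-active gradients, after $O(\eps^{-3})$ evaluations by every agent. We ask how many evaluations the average agent really has to make. For a large network the answer is $\Theta(\eps^{-3/2})$. This lies strictly between the $O(1)$ needed for the average loss and the $\Theta(\eps^{-2})$ needed for a single smooth function. We give a randomized method that makes $\widetilde O(n\eps^{-3/2}+\eps^{-3})$ evaluations in total, and we prove that every randomized method needs $\Omega(n\eps^{-3/2})$. As $n\to\infty$, the bounds agree up to an absolute constant for activity tolerances down to order $\eps^2$. With derivatives of order $p$, the exponent becomes $1+1/(p+1)$.
\end{abstract}

\section{Introduction}

In a large network, a natural measure of cost is the amount of work asked of a typical agent. When the goal is the average of $n$ smooth losses, this cost is very small. Variance reduction finds an $\eps$-stationary point with $O(n+\sqrt n\,\eps^{-2})$ gradient evaluations \cite{spider}, which is $O(1)$ per agent once $n$ is large. A small random sample can stand in for the whole network.

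The situation changes when the network is judged by its worst agent. Consider the finite-max model
\begin{equation}\label{opt:max}
\min_{x\in\R^m}\Big\{\Phi(x):=\max_{i\in\cN}f_i(x)\Big\},\qquad \cN:=\{1,\dots,n\},
\end{equation}
with smooth, possibly nonconvex $f_i$. One overlooked agent can now decide the objective, so every agent has to be consulted from time to time. Luo, Wang, and Liu \cite{lwl} solve \eqref{opt:max} by a decentralized method, APDGT, in which all agents evaluate their losses at each of $O(\eps^{-3})$ iterations. They call a point $\eps$-stationary if some convex combination of the gradients of the agents within $\eps$ of the maximum has norm at most $\eps$.

This paper asks how often the agents must be consulted in order to meet that criterion. The tolerance in the criterion turns out to govern the answer. One gradient predicts a loss to accuracy $\eps$ over a distance of order $\eps^{1/2}$, and a descent path of slope $\eps$ has length of order $\eps^{-1}$. We prove that the ratio of these two lengths, $\eps^{-3/2}$, is the exact order of the cost per agent.

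\subsection{Related works}

For nonconvex losses, the prox-linear method \cite{dp} solves \eqref{opt:max} with $O(n\eps^{-2})$ evaluations. To our knowledge, this is the best previously published guarantee that is linear in $n$. Its dependence on $\eps$ is optimal for $n=1$ \cite{cdhs}. Sharp bounds are now known for nonconvex finite sums \cite{ptj}, for nonconvex-concave minimax problems \cite{pzl}, and for finite sums of such problems \cite{wu}. These results do not answer our question, because writing $\sum_i y_if_i(x)$ as an average of the terms $ny_if_i(x)$ makes the smoothness constants grow with $n$.

The closest work concerns convex losses; see \cite{gpb} for a recent comparison. Carmon, Jambulapati, Jin, and Sidford \cite{ball} sample agents from the softmax distribution inside a small ball. They also prove a lower bound by assigning the links of a chain to unknown agents. For smooth convex losses, the same authors \cite{game} enlarge the ball by sampling from linearizations, and obtain $\widetilde O(n\eps^{-1/3}+\eps^{-2})$ evaluations. We borrow both the linearized sampler and the idea of hidden agents. In the nonconvex case, this sampler and the usual stochastic gradient analysis would lead to $\widetilde O(n\eps^{-3/2}+\eps^{-5})$ evaluations. The main work here is to show that the first term is unavoidable and to reduce the second to $\eps^{-3}$.

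Our gradient estimator is of the nested type used in \cite{snvrg,afkt}. Our control of the weights on all dyadic time scales is inspired by the prox multi-point method of Karmarkar, O'Carroll, and Sidford \cite{kos} for matrix games. The hard instance follows the zero-chain approach of \cite{cdhs} and uses a smooth progress gate similar to that of \cite{arjevani}.

\subsection{Contributions}

We separate the activity tolerance $\delta$ from the gradient tolerance $\eps$, so that \cite{lwl} is the case $\delta=\eps$. Let $L$, $G$, and $\Delta$ denote the smoothness constant, the gradient bound, and the initial gap.

We first design a method that always returns a stationary point and makes
\[
\widetilde O\Big(\frac{n\Delta}{\eps}\sqrt{\frac L\delta}+\frac{G^2\Delta}{\delta\eps^2}\Big)
\]
evaluations in expectation (Theorem~\ref{thm:upper}). For $\delta=\eps$, the second term is of order $\eps^{-3}$, the bound that \cite{lwl} gives for the work of a single agent. The method uses a slightly different regularization parameter on each time scale. Every movement of the agents' weights then produces extra descent, which pays for the sampling variance caused by that movement.

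We then prove that the first term is necessary for every randomized algorithm and every $n\ge2$ (Theorem~\ref{thm:lower}). Hence the cost per agent in a large network is $\Theta(\Delta\sqrt{L/\delta}/\eps)$, with no logarithmic gap (Theorem~\ref{thm:tight}). For $\delta=\eps$, the total cost is $\widetilde\Theta(n\eps^{-3/2})$ as soon as $n\ge\eps^{-3/2}$. We do not claim tightness for smaller $n$.

Finally, we show that the saving depends on the near-active criterion: for the Moreau envelope criterion, $\Omega(n\eps^{-2})$ evaluations are necessary (Corollary~\ref{cor:moreau}). We also determine the cost per agent for oracles of every order (Theorem~\ref{thm:order}).

\subsection{Organization}

Section~\ref{sec:model} sets up the model and proves two facts about exponential weights. The algorithm is described in Section~\ref{sec:algorithm} and analyzed in Section~\ref{sec:convergence}. Section~\ref{sec:lower} contains the lower bound and the resulting sharp rates. Section~\ref{sec:conclusion} lists open questions.

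\section{Model analysis}\label{sec:model}

This section defines the cost to be determined and prepares the tools for the upper bound.

\subsection{Blanket assumptions}

We write $\norm{\cdot}$ for the Euclidean norm and the induced operator norms. The tolerances $\delta,\eps>0$ are fixed, and the starting point is the origin.

\begin{assumption}\label{asmp}
The constants $L,\Delta,G>0$ are known, and the following hold.
\begin{enumerate}
\item[(i)] Each $\nabla f_i$ is $L$-Lipschitz on $\R^m$.
\item[(ii)] $\Phi(0)-\inf\Phi\le\Delta$.
\item[(iii)] $\norm{\nabla f_i(x)}\le G$ for all $i$ and all $x$ within distance $\sqrt{\delta/L}$ of $\{\Phi\le\Phi(0)+\delta\}$.
\end{enumerate}
\end{assumption}

The hypotheses of \cite{lwl} are (i) and level-boundedness of $\Phi$. They imply (ii) and (iii) for some finite $\Delta$ and $G$.

\subsection{Stationarity measure and query complexity}

The near-active gradient hull is
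\[
\cG_\delta(x):=\operatorname{conv}\{\nabla f_i(x)\mid \Phi(x)-f_i(x)\le\delta\}.
\]

\begin{definition}
A point $x$ is $(\delta,\eps)$-stationary if $\dist(0,\cG_\delta(x))\le\eps$. A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. We denote by $Q_n(\delta,\eps)$ the least number of queries with which a randomized algorithm finds a $(\delta,\eps)$-stationary point with probability at least $2/3$, on every instance satisfying Assumption~\ref{asmp}, in every dimension.
\end{definition}

The cost per agent is $Q_n/n$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(nG/\eps)$.

\subsection{Exponential reweighting}

For a positive probability vector $y$, a vector $u\in\R^n$, and $\sigma>0$, let
\[
S_\sigma(y,u):=\sigma\log\sum_i y_ie^{u_i/\sigma}.
\]

\begin{lemma}\label{lem:tilt}
Let $y'$ be the probability vector with $y_i'\propto y_ie^{u_i/\sigma}$. Then
\begin{enumerate}
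\item[(i)] $S_\sigma(y,u+u')=S_\sigma(y,u)+S_\sigma(y',u')$ for all $u'\in\R^n$;
\item[(ii)] $S_\sigma(y,u)\le S_{\sigma'}(y,u)-(\sigma-\sigma')\KL(y'\|y)$ for $0<\sigma'\le\sigma$;
\item[(iii)] $S_\sigma(y,u)\le\ip{y,u}+\norm u_\infty^2/(2\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by substitution, and part (iii) is Hoeffding's lemma. For part (ii), substitution gives $S_\sigma(y,u)=\ip{y',u}-\sigma\KL(y'\|y)$, while Jensen's inequality gives $S_{\sigma'}(y,u)\ge\ip{y',u}-\sigma'\KL(y'\|y)$.
\end{proof}

The divergence in part (ii) also controls the cost of estimating the change in a weighted mean.

\begin{lemma}\label{lem:sample}
Let $y,y',q$ be positive probability vectors with $y+y'\le2Wq$ entrywise. Let $a_i,a_i'\in\R^m$ have norm at most $G$, with $\norm{a_i-a_i'}\le D$. Put $\mu=\sum_iy_ia_i$ and $\mu'=\sum_iy_i'a_i'$. Draw $I_1,\dots,I_b$ independently from $q$, and set
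\begin{equation}\label{eq:snis}
\hat\mu=\frac{\sum_k(y_{I_k}/q_{I_k})a_{I_k}}{\sum_ky_{I_k}/q_{I_k}},\qquad
\hat\mu'=\frac{\sum_k(y'_{I_k}/q_{I_k})a'_{I_k}}{\sum_ky'_{I_k}/q_{I_k}}.
\end{equation}
Then $\xi:=(\hat\mu'-\hat\mu)-(\mu'-\mu)$ satisfies
\[
\E\norm\xi^2\le\frac{500W}{b}\big(G^2\KL(y'\|y)+D^2\big)+16G^2e^{-b/(16W)}.
\]
\end{lemma}

\begin{proof}
Write $K=\KL(y'\|y)$. For $I\sim q$, let $w=y_I/q_I$ and $w'=y_I'/q_I$. Both have mean one and lie in $[0,2W]$, so $\E w'^2\le2W$. Moreover,
\[
\E(w-w')^2\le2W\sum_i\frac{(y_i-y_i')^2}{y_i+y_i'}\le4W\sum_i\Big(\sqrt{y_i}-\sqrt{y_i'}\Big)^2\le4WK.
\]
Pinsker's inequality gives $\norm{\mu'-\mu}\le G\sqrt{2K}+D$. The random vector
\[
X:=w'(a_I'-\mu')-w(a_I-\mu)=(w'-w)(a_I-\mu)+w'(a_I'-a_I)-w'(\mu'-\mu)
\]
has mean zero, and these estimates yield $(\E\norm X^2)^{1/2}\le\sqrt W(6G\sqrt K+3D)$.

Denote sample averages by bars. Since $\bar X=\bar w'(\hat\mu'-\mu')-\bar w(\hat\mu-\mu)$, we have
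\[
\bar w'\xi=\bar X+(\bar w-\bar w')(\hat\mu-\mu).
\]
On the event $\bar w'\ge1/2$, it follows that $\norm\xi\le2\|\bar X\|+4G|\bar w-\bar w'|$. The second moment of the right-hand side is at most
\[
\frac Wb\big(20G\sqrt K+6D\big)^2\le\frac{500W}b(G^2K+D^2).
\]
By the Chernoff bound, the event $\bar w'<1/2$ has probability at most $e^{-b/(16W)}$. On that event we use $\norm\xi\le4G$.
\end{proof}

The estimators \eqref{eq:snis} require $y$ and $y'$ only at the sampled indices, and only up to normalization.

\section{Algorithm design}\label{sec:algorithm}

The method works in epochs. At the start of an epoch, the values and gradients of all agents are known at an anchor $z$. The iterates then stay in a ball around $z$, and only sampled agents are queried until the epoch ends.

\subsection{Network setting}

On a connected network, one agent is chosen as the root and runs the algorithm. Each query and its reply travel along a shortest path, in messages of $O(m)$ numbers. The number of messages is therefore at most twice the diameter times the number of queries. The root stores one gradient per agent, and we do not count its arithmetic. In these respects the method is more centralized than APDGT. The lower bound in Section~\ref{sec:lower} holds whatever the network and the protocol.

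\subsection{Algorithmic framework}

Set
\begin{equation}\label{eq:rho}
\Lambda:=\log\frac{512nG}{\eps},\qquad \rho:=\frac{\delta}{8\Lambda},\qquad F(x):=\rho\log\sum_ie^{f_i(x)/\rho}.
\end{equation}
The method has a parameter $\beta\in[1,\Lambda]$ and a radius $R$. We require
\begin{equation}\label{eq:range}
\eps\le G,\qquad L\delta\le G\eps,\qquad \rho/G\le R\le G/L.
\end{equation}
In particular, $\Phi\le F\le\Phi+\delta/8$ and $\beta\rho\le\delta/8$.

The reply of agent $i$ at the anchor defines the model $\hat f_i(x):=f_i(z)+\ip{\nabla f_i(z),x-z}$. We use only that $\hat f_i(z)=f_i(z)$ and
\begin{equation}\label{eq:model}
|f_i(x)-\hat f_i(x)|\le\beta\rho,\quad \norm{\nabla f_i(x)}\le G,\quad \|\nabla\hat f_i(x)\|\le G\qquad\text{for }\norm{x-z}\le R.
\end{equation}
Theorem~\ref{thm:upper} verifies these conditions for $R=\sqrt{2\beta\rho/L}$. With $\hat\Phi:=\max_i\hat f_i$, define the clipped losses and their predictions by
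\[
v_i(x):=\max\{f_i(x),\hat\Phi(x)-\delta\},\qquad \hat v_i(x):=\max\{\hat f_i(x),\hat\Phi(x)-\delta\}.
\]

Let $T=2^\ell$ be the least power of two with $T\ge8RG^2/(\rho\eps)$. By \eqref{eq:range}, $T\ge8G/\eps\ge8$. Put
\begin{equation}\label{eq:par}
\eta:=\frac R{T\eps}\le\frac\rho{8G^2},\qquad W:=e^{6\beta},\qquad B:=\lceil2000W\ell^2\rceil,\qquad \kappa:=\frac\rho{2\ell}.
\end{equation}
The regularization parameters of the different time scales are
\[
\rho_l:=\rho/2+(l+1)\kappa,\qquad l=-1,\dots,\ell-1,
\]
so that $\rho_{-1}=\rho/2$ and $\rho_{\ell-1}=\rho$.

For $0<t<T$, let $2^{l(t)}$ be the largest power of two dividing $t$. We call $t^-:=t-2^{l(t)}$ the parent of $t$. The lineage of $t$ consists of $t,t^-,(t^-)^-,\dots$, down to but excluding $0$. It has at most $\ell$ elements. Along the iterates $x_0=z,x_1,\dots$, define
\begin{equation}\label{eq:logit}
\lambda_0:=\frac{v(x_0)}\rho,\qquad \lambda_t:=\lambda_{t^-}+\frac{v(x_t)-v(x_{t^-})}{\rho_{l(t)}},\qquad y_{t,i}:=\frac{e^{\lambda_{t,i}}}{\sum_je^{\lambda_{t,j}}}.
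\end{equation}
The method tracks the weighted gradient $\mu_t:=\sum_iy_{t,i}\nabla f_i(x_t)$.

Let $\hat y_t$ be defined by \eqref{eq:logit} with $\hat v$ in place of $v$. The root computes $\hat y_t$ and $\mu_0$ without new queries. It obtains a single entry $\lambda_{t,i}$ by querying agent $i$ along the lineage of $t$. The resulting method is Algorithm~\ref{alg}, in which $\Pi$ denotes projection onto the ball of radius $\eps$ about the origin.

\begin{algorithm}[ht]
\caption{Nested Reweighting with Gradient Sampling.}\label{alg}
Set $z=0$ and query all agents at $z$\;
\For{epoch $1,2,\dots$}{
Set $x_0=z$ and $g_0=\mu_0$\;
\For{$t=1,\dots,T$}{
Set $x_t=x_{t-1}-\eta\,\Pi(g_{t-1})$\;
\If{$t<T$}{
Draw $B2^{l(t)}$ agents independently from $q=(\hat y_t+\hat y_{t^-})/2$\;
Query each of them at $x_s$ for all $s$ in the lineage of $t$\;
Evaluate \eqref{eq:snis} with $y=y_{t^-}$, $y'=y_t$, $a_i=\nabla f_i(x_{t^-})$, $a_i'=\nabla f_i(x_t)$\;
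Set $g_t=g_{t^-}+\hat\mu'-\hat\mu$\;
}}
Draw $\tau$ uniformly from $\{0,\dots,T-1\}$, and query all agents at $x_\tau$ and $x_T$\;
\lIf{$F(x_T)<F(z)$}{set $z=x_T$}
\lIf{$x_\tau$ is $(\delta,\eps)$-stationary}{\Return $x_\tau$}
}
\end{algorithm}

Each step has length at most $\eta\eps=R/T$, so an epoch stays within distance $R$ of its anchor. Exactly $T/2^{l+1}$ indices have $l(t)=l$, and hence
\begin{equation}\label{eq:count}
\sum_{0<t<T}2^{l(t)}=\frac{\ell T}2,\qquad \sum_{0<t<T}4^{l(t)}\le\frac{T^2}2.
\end{equation}
An epoch therefore makes at most $2n+B\ell^2T$ queries.

\subsection{Compact form}

Let $t_1<\dots<t_r=t$ be the lineage of $t$, and put $t_0=0$, $\sigma_0=\rho$, and $\sigma_k=\rho_{l(t_k)}$. The levels $l(t_k)$ decrease with $k$, so $\rho=\sigma_0\ge\dots\ge\sigma_r\ge\rho/2$. Summation by parts in \eqref{eq:logit} gives
\begin{equation}\label{eq:compact}
\lambda_t=\frac{v(x_t)}{\sigma_r}-\sum_{k<r}\alpha_kv(x_{t_k}),\qquad
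\alpha_k:=\frac1{\sigma_{k+1}}-\frac1{\sigma_k}\ge0,\qquad \sum_{k<r}\alpha_k\le\frac1{2\sigma_r}.
\end{equation}
This also covers $t=0$, with $r=0$.

\section{Convergence analysis}\label{sec:convergence}

We analyze one epoch, conditionally on its anchor, and then count the epochs. All lemmas of this section assume Assumption~\ref{asmp}(i)--(ii), \eqref{eq:range}, and \eqref{eq:model}. We write
\[
\zeta:=ne^{-\Lambda}=\frac{\eps}{512G},\qquad K_t:=\KL(y_t\|y_{t^-}).
\]

\subsection{Weights and near-active agents}

The first lemma shows that the predicted weights are suitable for sampling, and that the true weights certify stationarity.

\begin{lemma}\label{lem:weights}
For $0\le t<T$, let $A_t:=\{i\mid v_i(x_t)\ge\Phi(x_t)-3\delta/4\}$. The following statements hold.
\begin{enumerate}
\item[(i)] $y_t\le W\hat y_t$ entrywise.
\item[(ii)] $\sum_{i\notin A_t}y_{t,i}\le\zeta$.
\item[(iii)] If $i\in A_t$, then $v_i=f_i$ at both $x_t$ and $x_{t+1}$.
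\item[(iv)] If $x_t$ is not $(\delta,\eps)$-stationary, then $\norm{\mu_t}\ge\eps/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|v_i-\hat v_i|\le\beta\rho$, and the absolute values of the coefficients in \eqref{eq:compact} sum to at most $3/\rho$. Replacing $v$ by $\hat v$ thus changes each $\lambda_{t,i}$ by at most $3\beta$. This proves (i).

On the ball, $|\Phi-\hat\Phi|\le\delta/8$. Hence $\max_iv_i=\Phi$, and all $v_i$ lie in $[\Phi-9\delta/8,\Phi]$. Let $j$ maximize $v_j(x_t)$, and let $i\notin A_t$. By \eqref{eq:compact},
\[
\lambda_{t,i}-\lambda_{t,j}\le\frac1{\sigma_r}\Big(-\frac{3\delta}4+\frac{9\delta}{16}\Big)\le-\frac\delta{8\rho}=-\Lambda.
\]
So $y_{t,i}\le e^{-\Lambda}$, which proves (ii).

For $i\in A_t$, the value $v_i(x_t)$ exceeds $\hat\Phi(x_t)-\delta$ by at least $\delta/8$. In one step, each of $f_i$ and $\hat\Phi$ changes by at most $G\eta\eps\le\rho/8\le\delta/64$. This proves (iii).

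By (iii), the mean of $\nabla f_i(x_t)$ under $y_t$ conditioned on $A_t$ belongs to $\cG_\delta(x_t)$. By (ii), it lies within $2G\zeta\le\eps/2$ of $\mu_t$. This proves (iv).
\end{proof}

\subsection{Nested descent}

Abbreviate $M_l(a,b):=S_{\rho_l}\big(y_a,\,v(x_b)-v(x_a)\big)$. We start with a single step.

\begin{lemma}\label{lem:step}
Let $\iota_t=0$ if $x_t$ is $(\delta,\eps)$-stationary, and $\iota_t=1$ otherwise. For $0\le t<T$,
\[
M_{-1}(t,t+1)\le-\frac{\eta\eps^2}{16}\iota_t+2\eta\norm{g_t-\mu_t}^2+\frac{\eta\eps^2}{256}.
\]
\end{lemma}

\begin{proof}
Let $d=\Pi(g_t)$, $e=g_t-\mu_t$, and $u=v(x_{t+1})-v(x_t)$. Then $\norm u_\infty\le G\eta\norm d$. We use smoothness for $i\in A_t$ and the Lipschitz bound for the other agents. Lemma~\ref{lem:weights}(ii)--(iii) gives
\[
\ip{y_t,u}\le-\eta\ip{\mu_t,d}+\tfrac L2\eta^2\norm d^2+2G\zeta\eta\eps.
\]
Since $L\rho\le G^2$ and $\eta\le\rho/(8G^2)$, we have $(L/2+G^2/\rho)\eta\le1/4$. Lemma~\ref{lem:tilt}(iii) therefore yields
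\[
M_{-1}(t,t+1)\le-\eta\ip{\mu_t,d}+\frac\eta4\norm d^2+\frac{\eta\eps^2}{256}.
\]
From $\ip{g_t,d}\ge\norm d^2$ we get $\ip{\mu_t,d}\ge\frac34\norm d^2-\norm e^2$. The first two terms are thus at most $-\frac\eta2\norm d^2+\eta\norm e^2$. Finally, nonexpansiveness of $\Pi$ and Lemma~\ref{lem:weights}(iv) give
\[
\norm d^2\ge\tfrac12\norm{\Pi(\mu_t)}^2-\norm e^2\ge\tfrac18\eps^2\iota_t-\norm e^2 .\qedhere
\]
\end{proof}

The next lemma is the reason for using several regularization parameters. The objective falls by more than the sum of the single-step estimates, and the surplus measures the movement of the weights on all time scales.

\begin{lemma}\label{lem:nested}
For every realization of the samples,
\[
F(x_T)-F(x_0)\le\sum_{t=0}^{T-1}M_{-1}(t,t+1)-\kappa\sum_{0<t<T}K_t+\frac{\eps R}{512}.
\]
\end{lemma}

\begin{proof}
We claim that, for $0\le l\le\ell$, every multiple $a<T$ of $2^l$, and $b=a+2^l$,
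\begin{equation}\label{eq:block}
M_{l-1}(a,b)\le\sum_{t=a}^{b-1}M_{-1}(t,t+1)-\kappa\sum_{a<t<b}K_t.
\end{equation}
For $l=0$ this is an identity. Suppose that it holds for $l$, and consider such a block $[a,b]$ of length $2^{l+1}$, with midpoint $c$. Then $l(c)=l$ and $c^-=a$, so $y_c$ is the reweighting of $y_a$ by $v(x_c)-v(x_a)$ with parameter $\rho_l$. Parts (i) and (ii) of Lemma~\ref{lem:tilt} give
\[
M_l(a,b)=M_l(a,c)+M_l(c,b)\le M_{l-1}(a,c)-\kappa K_c+M_{l-1}(c,b).
\]
Applying the hypothesis to both halves proves \eqref{eq:block} for $l+1$.

Let $\tilde F:=\rho\log\sum_ie^{v_i/\rho}$. Then $M_{\ell-1}(0,T)=\tilde F(x_T)-\tilde F(x_0)$ and $F\le\tilde F$. Since $\hat\Phi(x_0)=\Phi(x_0)$ and $\rho\le GR$,
\[
\tilde F(x_0)-F(x_0)\le\rho\log\big(1+ne^{-\delta/\rho}\big)\le\rho\zeta\le\eps R/512.
\]
The lemma now follows from \eqref{eq:block} with $l=\ell$.
\end{proof}

\subsection{Tracking errors}

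We next check that this surplus absorbs the sampling errors.

\begin{lemma}\label{lem:track}
We have
\[
2\eta\,\E\sum_{t=0}^{T-1}\norm{g_t-\mu_t}^2\le\kappa\,\E\sum_{0<t<T}K_t+\frac{\eps R}{128}.
\]
\end{lemma}

\begin{proof}
Let $\xi_t:=(g_t-g_{t^-})-(\mu_t-\mu_{t^-})$. The error $g_t-\mu_t$ is the sum of $\xi_s$ over the lineage of $t$. An index $s$ belongs to exactly $2^{l(s)}$ lineages, namely those of $s,\dots,s+2^{l(s)}-1$. By Cauchy--Schwarz,
\[
\sum_t\norm{g_t-\mu_t}^2\le\ell\sum_{0<t<T}2^{l(t)}\norm{\xi_t}^2.
\]
The points and weights with indices $t$ and $t^-$ are determined before the sample at time $t$ is drawn. By Lemma~\ref{lem:weights}(i), we may apply Lemma~\ref{lem:sample} conditionally, with $b=B2^{l(t)}$ and $D=L2^{l(t)}\eta\eps$. Using \eqref{eq:count} and $\eta\eps T=R$, we obtain
\[
2\eta\,\E\sum_t\norm{g_t-\mu_t}^2\le\frac{1000W\ell\eta G^2}B\,\E\sum_tK_t+\frac{500W\ell\eta L^2R^2}B+\frac{16\ell^2G^2R}\eps e^{-B/(16W)}.
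\]
By \eqref{eq:par}, the first coefficient is at most $\rho/(16\ell)\le\kappa$. By \eqref{eq:range}, $\eta L^2R\le L\rho/(8G)\le\eps/64$, so the second term is at most $\eps R/256$. Since $G/\eps\le2^\ell$, the third term is at most $16\ell^24^\ell e^{-125\ell^2}\eps R\le\eps R/256$.
\end{proof}

\subsection{Query complexity}

\begin{lemma}\label{lem:epochs}
If \eqref{eq:model} holds at every anchor, the expected number of epochs is at most $2+22(\Delta+\delta)/(\eps R)$.
\end{lemma}

\begin{proof}
Condition on the start of an epoch. Let $P$ be the probability that the algorithm stops in this epoch, so that $\E\sum_t\iota_t=T(1-P)$. Lemmas~\ref{lem:step}, \ref{lem:nested}, and~\ref{lem:track} give
\[
\E[F(x_0)-F(x_T)]\ge\eps R\Big(\frac{1-P}{16}-\frac1{256}-\frac1{128}-\frac1{512}\Big)\ge\frac{\eps R}{16}\Big(\frac34-P\Big).
\]
The value of $F$ at the anchor decreases by $Y:=\max\{F(x_0)-F(x_T),0\}$. Hence
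\[
P+\frac{16\,\E Y}{\eps R}\ge\frac34.
\]
Multiply by the indicator that the epoch is started, take expectations, and sum over all epochs. The algorithm stops at most once, and the decreases $Y$ sum to at most $F(0)-\inf F\le\Delta+\delta$. The expected number of epochs is thus at most $\frac43\big(1+16(\Delta+\delta)/(\eps R)\big)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{asmp} holds and $\eps^2/L\le\delta\le\min\{G\eps/L,\Delta\}$. Let $\beta\in[1,\Lambda]$ and $R=\sqrt{2\beta\rho/L}$. Then Algorithm~\ref{alg} returns a $(\delta,\eps)$-stationary point almost surely. Its expected number of queries, and hence also $Q_n(\delta,\eps)$, is
\begin{equation}\label{eq:upper}
O\Big(\sqrt{\frac\Lambda\beta}\;\frac{n\Delta}\eps\sqrt{\frac L\delta}+e^{6\beta}\Lambda^5\,\frac{G^2\Delta}{\delta\eps^2}\Big),
\end{equation}
with an absolute constant.
\end{theorem}

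\begin{proof}
The hypotheses give $\eps\le G$ and $L\delta\le G^2$. Thus $L^2R^2\le L\delta/4\le G^2$ and $R^2\ge\rho/L\ge\rho^2/G^2$, which proves \eqref{eq:range}. Every anchor satisfies $\Phi(z)\le F(z)\le F(0)\le\Phi(0)+\delta$, and $R\le\sqrt{\delta/L}$. Assumption~\ref{asmp} and $LR^2/2=\beta\rho$ therefore imply \eqref{eq:model}.

Since $\eps R\le\delta\le\Delta$, Lemma~\ref{lem:epochs} bounds the expected number of epochs by $O(\Delta/(\eps R))$. Moreover,
\[
T\le\frac{16RG^2}{\rho\eps}\le\frac{64\Lambda G^2}{\eps^2},
\]
so $\ell=O(\Lambda)$. Each epoch makes $2n+O(W\Lambda^4RG^2/(\rho\eps))$ queries. Multiplying the two bounds and substituting $R=\frac12\sqrt{\beta\delta/(\Lambda L)}$ gives \eqref{eq:upper}. The output is correct because it is tested before it is returned. Markov's inequality gives the bound on $Q_n$.
\end{proof}

If $\delta>G\eps/L$, one may replace $G$ by the larger gradient bound $L\delta/\eps$. This affects only $\Lambda$ and the second term of \eqref{eq:upper}.

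\section{Lower bound and optimality}\label{sec:lower}

We construct a gently sloping path with $J$ stages. At the end of each stage, one unknown agent rises to the maximum, and only this agent knows the direction of the next stage. It has to be found by searching through the network.

\subsection{Hard instance}

Fix a $C^\infty$ function $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $\chi'>0$ on $(0,1)$. Let $A:=2/\chi(1/300)$, and define
\[
\psi(t):=A\,\chi\Big(\frac{2-t}{300}\Big),\qquad w(t):=\int_{-\infty}^t\chi(s-100)\,ds.
\]
The function $\psi$ is nonincreasing, vanishes on $[2,\infty)$, and is at least $2$ on $(-\infty,1]$. Its derivative is negative on $[-200,1]$.

In this section, $x=(x_1,\dots,x_J)$ consists of $J$ blocks in $\R^M$. An instance is specified by hidden coordinates $a_j\in\{1,\dots,M\}$ and hidden agents $i_j\in\{2,\dots,n\}$. Put $u_0:=3$ and, for $1\le j\le J$,
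\[
r_j:=\sqrt{1+\norm{x_j}^2},\qquad u_j:=x_{j,a_j}-\tfrac34r_j.
\]
Since $9/16>1/2$, for a given $x_j$ at most one choice of $a_j$ makes $u_j\ge0$. Define
\[
h:=\sum_{j=1}^J\big[w(r_j)-\chi(u_j/4)\big],\qquad
b_j:=\chi(u_{j-1}-2)\,\psi(u_j)\,\chi\Big(1-\sum_{k>j}\chi(u_k-1)\Big).
\]
For a slope $\theta\in(0,1]$, the unscaled losses are
\begin{equation}\label{eq:hard}
\phi_1:=\theta h,\qquad \phi_i:=\theta h-1+\sum_{j:\,i_j=i}b_j\quad(2\le i\le n).
\end{equation}

\begin{lemma}\label{lem:regular}
The function $\max_i\phi_i$ is level-bounded, and its initial gap is at most $A+\theta J$. There are constants $C_\nu\ge1$, depending only on $\nu$, such that everywhere
\[
\norm{\nabla\phi_i}\le C_1(1+\theta\sqrt J),\qquad \norm{\nabla^\nu\phi_i}\le C_\nu\quad(\nu\ge2).
\]
\end{lemma}

\begin{proof}
Suppose $b_k>0$ and $j<k$. Then $u_{k-1}>2$, so either the second or the third factor of $b_j$ vanishes. Thus at most one $b_j$ is nonzero at any point. Wherever $b_j=0$, one factor vanishes to infinite order, and so does $b_j$. The first assertion follows because $h(0)=0$, $h\ge-J$, $h$ is coercive, and $b_j\le A$.

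The derivatives of $r_j$ of each positive order are bounded independently of $M$, since $r_j$ is a Euclidean norm restricted to a hyperplane at distance one from the origin. The same holds for $u_j$, for the summands of $h$, and for $\chi(u_j-1)$. A sum of such functions over distinct blocks has gradient $O(\sqrt J)$. Its derivatives of order $\nu\ge2$ are bounded independently of $J$, because $\sum_j\norm{d_j}^\nu\le\norm d^\nu$. This gives the required bounds for $h$.

Let $Z_j:=\sum_{k>j}\chi(u_k-1)$. Nonnegativity of $\chi$ implies $\chi'^2\le2\norm{\chi''}_\infty\chi$, and hence $\norm{\nabla Z_j}^2=O(Z_j)$. All derivatives of $\chi(1-Z_j)$ vanish unless $Z_j<1$. By the chain and product rules, the derivatives of $b_j$ of each order are bounded independently of $J$ and $M$. At most one $b_j$ contributes at each point, which finishes the proof.
\end{proof}

No point is stationary before the last stage has been entered.

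\begin{lemma}\label{lem:slope}
There is an absolute constant $c>0$ with the following property. If $u_J\le1$ at $x$, then the losses \eqref{eq:hard} satisfy $\dist(0,\cG_{1/2}(x))\ge c\theta$.
\end{lemma}

\begin{proof}
It suffices to find a direction of norm $O(1)$ along which every near-active loss has derivative at most $-c'\theta$, for an absolute $c'>0$.

In block $j$, put $\omega:=x_j/r_j$ and $a:=a_j$. Let $d_j$ equal $e_a-0.9\,\omega$ in this block and zero in the others, where $e_a$ is the $a$-th coordinate vector. Then $\norm{d_j}\le2$ and
\[
\partial_{d_j}u_j=1-1.65\,\omega_a+0.675\norm\omega^2\ge(1-0.75\,\omega_a)(1-0.9\,\omega_a)\ge\tfrac1{40}.
\]
If $u_j\le3$ and $r_j\ge100$, then $\omega_a=3/4+u_j/r_j\le0.78$, and so
\[
\partial_{d_j}r_j=\omega_a-0.9(1-r_j^{-2})\le-0.1.
\]
Also, $w'(r_j)=0$ for $r_j\le100$, while $u_j\le-200$ forces $r_j\ge101$ and hence $w'(r_j)=1$. Therefore, for an absolute $c_0>0$,
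\begin{equation}\label{eq:dh}
\partial_{d_j}h\le0\ \text{ if }u_j\le3,\qquad \partial_{d_j}h\le-c_0\ \text{ if }u_j\in[1,3]\text{ or }u_j\le-200.
\end{equation}

Let $k\in\{0,\dots,J-1\}$ be the largest index with $u_k>1$. Suppose first that $u_k\le2$, so $k\ge1$. Then $\nabla b_{k+1}=0$, and every other $b_j$ is nonincreasing in $u_k$. By \eqref{eq:dh}, all losses have derivative at most $-c_0\theta$ along $d_k$.

Now suppose that $u_k>2$. Every $b_j$ with $j\ne k+1$ vanishes at $x$, together with its gradient. Only the agents $1$ and $i_{k+1}$ can be near-active, since the others have loss $\phi_1-1$. As a function of blocks $k$ and $k+1$, we have $b_{k+1}=\chi(u_k-2)\psi(u_{k+1})$, and $\psi(u_{k+1})\ge2$ at $x$. There are three cases.
\begin{enumerate}
\item If $u_{k+1}\le-200$, all losses have derivative at most $-c_0\theta$ along $d_{k+1}$.
\item If $b_{k+1}<1/2$, only agent $1$ is near-active. Moreover $u_k<3$, so $k\ge1$, and the direction $d_k$ works.
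\item Otherwise, $u_{k+1}\in[-200,1]$ and $\chi(u_k-2)\ge1/(2A)$. Hence $\partial_{d_{k+1}}b_{k+1}\le-c_1$ for an absolute $c_1>0$.

If $u_k\ge3$, then $b_{k+1}\ge2$, and only agent $i_{k+1}$ is near-active. Its derivative along $d_{k+1}$ is at most $-c_1\le-c_1\theta$.

If $u_k<3$, take $d=d_k+Kd_{k+1}$. Since $\nabla b_{k+1}$ is bounded, a large absolute constant $K$ ensures $\partial_db_{k+1}\le0$. By \eqref{eq:dh}, $\partial_dh\le-c_0$, so $d$ works for both agents.\qedhere
\end{enumerate}
\end{proof}

\subsection{Cost of finding the hidden agents}

\begin{lemma}\label{lem:search}
Let $n\ge2$, $Q=\lfloor(n-1)J/16\rfloor$, and $M=4J(Q+1)$. Choose all $a_j$ and $i_j$ independently and uniformly. Then any randomized algorithm making at most $Q$ queries outputs a point with $u_J<0$ with probability at least $1/2$. This remains true if a query returns derivatives of all orders.
\end{lemma}

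\begin{proof}
We run the algorithm against a simulated oracle that proceeds in phases $j=1,\dots,J$. In phase $j$, the oracle answers according to \eqref{eq:hard}, but with $\chi(u_k/4)$, $\chi(u_k-1)$, and $\chi(u_k-2)$ replaced by zero for all $k\ge j$. The phase ends with its first query to agent $i_j$. After phase $J$, the answers are exact. A reply in phase $j$ depends on the hidden data only through $(a_k,i_k)_{k<j}$, through whether the queried agent is $i_j$, and, if it is, through $a_j$.

Call a query point or output point lucky if it is issued in some phase $j$ and has $u_k\ge0$ for some $k\ge j$. Near a point that is not lucky, the simulated and true losses coincide. The two runs therefore agree if the simulated run contains no lucky point. Until phase $k$ ends, the simulated run does not depend on $a_k$, and each point has $u_k\ge0$ for at most one value of $a_k$. A union bound shows that a lucky point occurs with probability at most $(Q+1)J/M=1/4$.

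Call a phase short if it is completed within $(n-1)/8$ queries. At the start of phase $j$, the agent $i_j$ is still uniform, and a miss reveals only that the queried agent is not $i_j$. Each phase is therefore short with probability at most $1/8$. Completing all phases within $Q$ queries requires at least $J/2$ short phases. By Markov's inequality, this has probability at most $1/4$.

With probability at least $1/2$, no point is lucky and the output is issued in some phase $j\le J$. It then satisfies $u_J<0$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C\ge1$ with the following property. If $n\ge2$,
\[
C\eps^2/L\le\delta\le\Delta/C,\qquad\text{and}\qquad C\big(L\delta+\eps\Delta\sqrt{L/\delta}\big)\le G^2,
\]
then
\[
Q_n(\delta,\eps)\ge\frac1C\,\frac{n\Delta}\eps\sqrt{\frac L\delta}.
\]
The hard losses are globally $G$-Lipschitz, and their maximum is level-bounded.
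\end{theorem}

\begin{proof}
For a length $R>0$, and with $c$ from Lemma~\ref{lem:slope}, set
\begin{equation}\label{eq:scale}
\theta:=\frac{\eps R}{c\delta},\qquad J:=\Big\lfloor\frac\Delta{4\delta\theta}\Big\rfloor=\Big\lfloor\frac{c\Delta}{4\eps R}\Big\rfloor,\qquad f_i(x):=2\delta\,\phi_i(x/R).
\end{equation}
Suppose that $\theta\le1$ and $4A\delta\le\Delta$. Then $J\ge1$. By Lemma~\ref{lem:regular}, the initial gap is at most $2\delta(A+\theta J)\le\Delta$, and
\begin{equation}\label{eq:scaled}
\norm{\nabla f_i}=O\Big(\frac\delta R+\sqrt{\frac{\eps\Delta}R}\Big),\qquad \norm{\nabla^\nu f_i}\le\frac{2C_\nu\delta}{R^\nu}\quad(\nu\ge2).
\end{equation}
By Lemma~\ref{lem:slope}, $\dist(0,\cG_\delta(x))\ge2\delta c\theta/R=2\eps$ whenever $u_J(x/R)\le1$. By Lemma~\ref{lem:search}, an algorithm that succeeds with probability $2/3$ on all these instances makes more than $(n-1)J/16=\Omega(n\Delta/(\eps R))$ queries.

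Choose $R=\sqrt{2C_2\delta/L}$, so that each $f_i$ is $L$-smooth. For large $C$, the hypotheses imply $\theta\le1$, $4A\delta\le\Delta$, and $\norm{\nabla f_i}\le G$.
\end{proof}

\subsection{Optimal cost per agent}

We can now answer the question raised in the introduction.

\begin{theorem}\label{thm:tight}
Under the conditions of Theorem~\ref{thm:lower} on $\delta$ and $\eps$, both $\liminf_{n\to\infty}Q_n(\delta,\eps)/n$ and $\limsup_{n\to\infty}Q_n(\delta,\eps)/n$ are within absolute constant factors of
\[
\frac\Delta\eps\sqrt{\frac L\delta}.
\]
Moreover, for fixed $L,G,\Delta,\gamma>0$ and $\eps\to0$,
\[
Q_n(\eps,\eps)=\widetilde\Theta(n\eps^{-3/2})\ \text{ if }n\ge\eps^{-3/2},\qquad
Q_n(\eps,\eps)=\Theta(n\eps^{-3/2})\ \text{ if }n\ge\eps^{-3/2-\gamma}.
\]
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:lower}, whose conditions hold for $\delta=\eps$ when $\eps$ is small. For the upper bounds, apply Theorem~\ref{thm:upper} with the gradient bound $\max\{G,L\delta/\eps\}$.

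For the first claim, take $\beta=(\log n)/12$. As $n\to\infty$, we have $\Lambda/\beta\to12$, and the second term of \eqref{eq:upper} is $O(\sqrt n\log^5n)=o(n)$.

For $n\ge\eps^{-3/2}$, take $\beta=1$. For $n\ge\eps^{-3/2-\gamma}$, we have $\Lambda=O(\log n)$ and $\eps^{-3/2}\le n^a$, where $a=3/(3+2\gamma)<1$. The choice $\beta=(1-a)(\log n)/12$ makes both terms of \eqref{eq:upper} of order at most $n\eps^{-3/2}$.
\end{proof}

A common alternative to the criterion of \cite{lwl} is a small gradient of the Moreau envelope $\Phi_{1/(2L)}(x):=\min_{x'}\{\Phi(x')+L\norm{x'-x}^2\}$. For that criterion, the $O(nL\Delta/\eps^2)$ queries of the prox-linear method cannot be reduced.

\begin{corollary}\label{cor:moreau}
There is an absolute constant $C'$ with the following property. If $n\ge2$ and $C'\eps^2\le L\Delta\le G^2/C'$, then finding $x$ with $\|\nabla\Phi_{1/(2L)}(x)\|\le\eps$ with probability $2/3$ requires $\Omega(nL\Delta/\eps^2)$ queries.
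\end{corollary}

\begin{proof}
Use the instances of Theorem~\ref{thm:lower} with $\delta=C\eps^2/L$, so that $R\ge\eps/L$. If $x$ meets the criterion, its proximal point $x'$ satisfies $\norm{x'-x}\le\eps/(2L)\le R/2$ and $\dist(0,\cG_0(x'))\le\eps$. Hence $u_J(x'/R)>1$. Since $u_J$ is $7/4$-Lipschitz, we get $u_J(x/R)>0$. Lemma~\ref{lem:search} now gives the bound.
\end{proof}

Higher derivatives lengthen the range over which a reply predicts a loss. For $p\ge2$, define $Q_n^{(p)}$ like $Q_n$, with two changes. A query returns all derivatives up to order $p$. The losses are also required to be globally $G$-Lipschitz and to have $L_p$-Lipschitz $p$-th derivatives.

\begin{theorem}\label{thm:order}
Fix $p\ge2$ and $L,L_p,G,\Delta>0$. For all sufficiently small $\eps$, the lower and upper limits of $Q_n^{(p)}(\eps,\eps)/n$ as $n\to\infty$ are within factors depending only on $p$ of
\[
\Delta\,L_p^{1/(p+1)}\,\eps^{-1-1/(p+1)}.
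\]
\end{theorem}

\begin{proof}
For the lower bound, use \eqref{eq:scale} with $\delta=\eps$ and $R=(2C_{p+1}\eps/L_p)^{1/(p+1)}$. By \eqref{eq:scaled}, the $p$-th derivatives are $L_p$-Lipschitz. As $\eps\to0$, the quantities $\theta$, $\eps/R$, and $\eps/R^2$ tend to zero, so all other requirements eventually hold. The proof of Theorem~\ref{thm:lower} gives $\Omega(n\Delta/(\eps R))$ queries.

For the upper bound, run Algorithm~\ref{alg} with gradient bound $2\max\{G,L\}$, with $\beta=(\log n)/12$, and with $R=(\beta\rho/L_p)^{1/(p+1)}$. Let $\hat f_i$ be the Taylor polynomial of degree $p$ at the anchor. As $n\to\infty$, we have $\beta\rho\to\eps/96$. On the ball, the Taylor error is at most $L_pR^{p+1}=\beta\rho$ in value and at most $L_pR^p$ in gradient. Thus \eqref{eq:range} and \eqref{eq:model} hold for small $\eps$ and large $n$. Lemma~\ref{lem:epochs} gives $O(\Delta/(\eps R))$ epochs in expectation. For fixed $\eps$, we have $T=O(\log n)$ and $W=\sqrt n$, so each epoch makes $2n+o(n)$ queries. Markov's inequality finishes the proof.
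\end{proof}

For a single function, an oracle of order $p$ has complexity $\Theta(\eps^{-1-1/p})$ \cite{cdhs}. The cost per agent in a large finite-max problem thus has the exponent that a single function attains with one more derivative.

\section{Conclusion}\label{sec:conclusion}

We have determined how much work the finite-max model asks of the average agent in a large network. Under the near-active criterion of Luo, Wang, and Liu, the cost is $\Theta(\eps^{-3/2})$ evaluations. It compares with $O(1)$ for the finite-sum model and $\Theta(\eps^{-2})$ for the Moreau envelope criterion. The upper bound consults everyone once per stretch of the path on which linear predictions remain accurate. The lower bound shows that a new worst agent can hide in each such stretch.

Several questions are not settled here. Our bounds do not match when $n$ is much smaller than $\eps^{-3/2}$, and the lower bound uses a dimension that grows with $n$ and $1/\eps$. We also do not know whether the exponent $3/2$ can be attained by a deterministic method, or by a gossip method without a root.

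\end{document}
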